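# SHARP BANDWIDTH AND PENALTY THRESHOLDS FOR STRATIFIED VARIABLE LABELING IN TIME-VARYING COEFFICIENT MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The stratified penalized local linear method labels each variable of a time-varying coefficient model as time-varying, time-constant, or irrelevant. For sample size $n$ and bandwidth $b_n\to0$, its published theory requires $nb_n\to\infty$ for estimation and $nb_n^2\to\infty$ for labeling. We find the exact requirements in the worst case over the models of that theory. These have a fixed dimension, are locally stationary, and have functional dependence measures that are summable in $L^4$ for the regressors and in $L^2$ for the regressor-error products. With a nonnegative kernel and standard penalties, the usual estimation rate holds throughout this class if and only if $b_n$ is at least of order $(n\log n)^{-2/3}$. The published estimation theorem is therefore false as stated. Below the threshold, even the ordinary local linear estimator can be inconsistent with a bounded stationary regressor and independent normal errors. The published tuning conditions guarantee correct labeling if and only if $b_n$ is at least of order $n^{-1/2}$. Between the two thresholds, it is necessary and sufficient to add that absent time variation be penalized at a level of order at least $n^{1/4}$. Trimming ill-conditioned windows at a sufficiently small fixed level removes both restrictions.

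*Key words and phrases:* Bandwidth, counterexample, functional dependence measure, local linear estimation, time-varying coefficient model, variable selection.

## 1. Introduction

Time-varying coefficient models describe regression relationships that drift over the observation period. They are usually fitted by least squares in a moving window, and an inferential theory for dependent and nonstationary data is available; see, for example, Zhou and Wu (2010) and Zhang and Wu (2012). Adding a penalty to the local criterion allows the structure of the model to be learned as well. Wang and Xia (2009) and Zhang (2015) used penalties to remove irrelevant variables, and Hu and Xia (2012) and Wang and Kulasekera (2012) used them to find constant coefficients. Zhang, Wang and Shao (2023) introduced the stratified penalized local linear (SPLL) estimator, which assigns all three labels in one optimization. Their Theorem 2 states its convergence rate under $nb_n\to\infty$, and their Theorem 3 states its labeling consistency under $nb_n^2\to\infty$.

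The gap between these two conditions raises the question of how small the bandwidth can be. Related results provide sufficient ranges. Zhang and Wu (2012) work with polynomial bandwidths under stronger assumptions on the errors, and Bodelet et al. (2026) take $b_n\asymp n^{-c}$, with $c<1/2$, for a local LASSO at a fixed time point. We are not aware of an earlier necessary and sufficient condition in this setting. The difficulty is that the SPLL criterion integrates over all windows, so a vanishing fraction of them can decide the outcome. Local polynomial fits are known to be unstable where the index variable is sparsely sampled (Seifert and Gasser (1996)). Here the index is an equally spaced time, and the instability comes from serial dependence.

We show that two kinds of exceptional windows matter. In the first, a regressor nearly vanishes for a whole window. Such windows are ruled out exactly when $b_n$ is at least of order $(n\log n)^{-2/3}$, and they can spoil estimation otherwise. In the second, a leverage point is followed by a large error. Such windows can make an irrelevant variable look relevant unless its time variation is penalized at a level of order $n^{1/4}$. The tuning conditions of Zhang, Wang and Shao (2023) ensure this level exactly when $b_n$ is at least of order $n^{-1/2}$. Their condition for estimation is thus too weak, whereas their condition for labeling is nearly optimal for their tuning. The customary choice $b_n\asymp n^{-1/5}$ is above both thresholds.

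All necessity statements are in the worst-case sense. Given a sequence of bandwidths or tuning parameters that violates a condition, we construct one stationary regressor and error process, not depending on $n$, for which the method fails along a subsequence.

Section 2 gives the threshold for estimation, including its form under higher moments and polynomially decaying dependence. Section 3 treats labeling, Section 4 describes a remedy, and Section 5 concludes. Proofs are in the Supplementary Material that follows.

## 2. Small Bandwidths: A Familiar Condition and its Limit

### 2.1. Setting

Consider the multi-output model
$$y_{i,n}=B(t_i)^\top x_{i,n}+e_{i,n},\qquad t_i=i/n,\quad i=1,\dots,n,$$
where $x_{i,n}\in\mathbb R^p$, $y_{i,n}\in\mathbb R^d$, $E(e_{i,n}\mid x_{i,n})=0$, and $p$ and $d$ are fixed. We drop the subscript $n$ when convenient. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_q$ for the $L^q$ norm, and $\|\cdot\|=\|\cdot\|_2$.

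Let $\mathcal F_i=(\dots,\epsilon_{i-1},\epsilon_i)$ be formed from i.i.d. innovations, and obtain $\mathcal F_i^\star$ by replacing $\epsilon_0$ with an independent copy. For a process $J(t,\mathcal F_i)$, the functional dependence measures (Wu (2005)) are
$$\delta_{j,q}(J)=\sup_t\|J(t,\mathcal F_j)-J(t,\mathcal F_j^\star)\|_q,\qquad \Delta_{k,q}(J)=\sum_{j\ge k}\delta_{j,q}(J).$$
We suppose that
$$\max_i\|x_i-G(t_i,\mathcal F_i)\|+\max_i\|e_i-H(t_i,\mathcal F_i)\|=O(n^{-1}),\tag{2.1}$$
where $G$ has bounded fourth moments and $H$ has bounded second moments. With $L=GH^\top$, the conditions of Zhang, Wang and Shao (2023) are as follows.

- (A1) $B$ is three times continuously differentiable.
- (A2) $\Delta_{0,4}(G)+\Delta_{0,2}(L)<\infty$.
- (A3) $G(t,\mathcal F_0)$ and $L(t,\mathcal F_0)$ are Lipschitz in $t$ as maps into $L^2$.
- (A4) $E\{G(t,\mathcal F_0)G(t,\mathcal F_0)^\top\}\succeq\kappa_*I$ for all $t$ and some $\kappa_*>0$.

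For $q\ge4$ and $\alpha\ge0$, let $\mathcal M(q,\alpha)$ consist of the models that also satisfy $\Delta_{0,q}(G)<\infty$ and $\Delta_{k,q}(G)=o(k^{-\alpha})$. The class $\mathcal M(4,0)$ imposes nothing beyond (A1)–(A4).

The kernel $K$ is nonnegative, symmetric, supported on $[-1,1]$, continuous there, and integrates to one. Put
$$m=nb_n,\qquad r_n=m^{-1/2}+b_n^2,$$
and assume throughout that $b_n\to0$ and $m\to\infty$. Let $u_i=(t_i-t)/b_n$ and $z_i=(x_i^\top,u_ix_i^\top)^\top$, both of which depend on $t$. The target $\Theta(t)$ is the $2p\times d$ matrix that stacks $B(t)$ and $b_nB'(t)$. We regard it as an element of $L^2([0,1];\mathbb R^{2p\times d})$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|_{[0,1]}$.

Each variable $k$ has two strata. The projection $\Pi_k^c$ keeps only the time average of row $k$. The projection $\Pi_k^v$ keeps row $k$ minus its time average, together with row $p+k$. These $2p$ projections are mutually orthogonal. An SPLL estimator $\hat\Theta$ is a minimizer over $\Gamma$ of
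$$\Upsilon_n(\Gamma)+\sum_{k=1}^p\big\{f_{\lambda_{k,n}}(|\Pi_k^c\Gamma|_{[0,1]})+g_{\tau_{k,n}}(|\Pi_k^v\Gamma|_{[0,1]})\big\},\tag{2.2}$$
where
$$\Upsilon_n(\Gamma)=\int_0^1\sum_{i=1}^n|y_i-\Gamma(t)^\top z_i|^2K(u_i)\,dt .$$
It labels variable $k$ as time-varying if $\Pi_k^v\hat\Theta\ne0$, as irrelevant if both projections vanish, and as time-constant otherwise. The true sets of time-varying and irrelevant variables are $\mathcal D_v$ and $\mathcal D_0$.

We use the usual penalty conditions, stated with constants $c_0,C_0>0$ that do not depend on $n$ or on the tuning parameter. Each condition on $f_\lambda$ is also imposed on $g_\tau$.

- (P1) $f_\lambda$ is nonnegative and continuous, with $f_\lambda(0)=0$.
- (P2) $f_\lambda$ is differentiable on $(0,\infty)$, with $|f_\lambda'|\le C_0\lambda$.
- (P3) $f_\lambda'(x)\ge c_0\lambda$ for $0<x\le c_0$ and $\lambda\ge1$.

They hold for the LASSO, hard thresholding, and SCAD penalties (Fan and Li (2001)). Let $a_n$ be the largest tuning parameter attached to a stratum on which $\Theta$ is nonzero. The tuning conditions of Zhang, Wang and Shao (2023) are the following.

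- (T1) $a_nr_n=O(1)$.
- (T2) $\min_{k\in\mathcal D_0}\lambda_{k,n}/(mr_n)\to\infty$ and $\min_{k\notin\mathcal D_v}\tau_{k,n}/(mr_n)\to\infty$.

Define the local design matrix and the local score by
$$S(t)=\frac1m\sum_iK(u_i)z_iz_i^\top,\qquad W(t)=\frac1m\sum_iK(u_i)z_i\{y_i-\Theta(t)^\top z_i\}^\top .$$
Then
$$\Upsilon_n(\Theta+D)-\Upsilon_n(\Theta)=m\{\langle D,SD\rangle-2\langle D,W\rangle\}.\tag{2.3}$$
If the penalties are nondecreasing and $S(t)$ is uniformly positive definite, then (2.2) is coercive and weakly lower semicontinuous, so a minimizer exists. Our positive results hold simultaneously for all minimizers.

### 2.2. The threshold for estimation

The relevant bandwidth condition for $\mathcal M(q,\alpha)$ is
$$\liminf_{n\to\infty}\ b_n\big(m^{1+2\alpha}\log n\big)^{q/2}>0 .\tag{2.4}$$
For $\mathcal M(4,0)$, it says that $b_n$ is at least of order $(n\log n)^{-2/3}$.

**Theorem 1.** *Let $q\ge4$ and $\alpha\ge0$. Assume* (P1) *and* (P2), *and suppose that* (2.4) *fails. For each statement below, there are a model in $\mathcal M(q,\alpha)$ and a subsequence along which the conclusion holds with probability tending to one. Both models have $p=d=1$, $B(t)=1+t$, and a stationary sequence $(x_i,e_i)$ with $0<x_i\le1$.*

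(i) *If $\lambda_{1,n}+\tau_{1,n}\le m$, then every local minimizer of* (2.2) *satisfies*
$$|\hat\Theta-\Theta|_{[0,1]}\ge\min\Big\{\frac18,\ \frac{m^{1/2}}{(1+\lambda_{1,n}+\tau_{1,n})\log m}\Big\}.$$

(ii) *The errors are i.i.d. standard normal and independent of the regressors. If both penalties are constant on $[1/8,\infty)$, then every local minimizer satisfies $|\hat\Theta-\Theta|_{[0,1]}>1/8$.*

Under (T1), the bound in part (i) is at least of order $1/\log m$, whereas $r_n$ is of order $m^{-1/2}$ along the subsequence. This contradicts the statement of Theorem 2 of Zhang, Wang and Shao (2023) for every penalty and tuning that satisfy (P1), (P2), and (T1). Part (ii) includes the unpenalized local linear estimator.

**Theorem 2.** *For a model in $\mathcal M(q,\alpha)$, assume* (P1), (P2), (T1), *and* (2.4). *Then $|\hat\Theta-\Theta|_{[0,1]}=O_p(r_n)$.*

Condition (2.4) compares the number of windows, which is of order $1/b_n$, with the probability that one of them is degenerate. That probability is controlled by the following tool.

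**Proposition 1.** *Let $q>2$, and let $X_i=J_i(\mathcal F_i)$ have mean zero, with $|X_i|\le1$ and $\|J_i(\mathcal F_j)-J_i(\mathcal F_j^\star)\|_q\le\delta_j$ for all $i$ and $j\ge0$. Write $\Delta_k=\sum_{j\ge k}\delta_j$, and suppose $\Delta_0<\infty$. For $\varepsilon\in(0,1)$ and $A>0$, there are $c,C>0$, depending only on $q,\varepsilon,A$, and $\Delta_0$, such that for all $\ell\ge2$,*
$$\mathrm{pr}\Big(\Big|\sum_{i=1}^\ell X_i\Big|\ge\varepsilon\ell\Big)\le\frac{C\Delta_{\lfloor c\ell\rfloor}^q}{(\ell\log\ell)^{q/2}}+C\ell^{-A}.$$

The closest earlier bounds are the Nagaev inequalities of Liu, Xiao and Wu (2013) and Wu and Wu (2016), which allow unbounded summands. When $\Delta_k=O(k^{-\alpha})$ with $0<\alpha<1/2-1/q$, the latter gives the order $\ell^{-q(\alpha+1/2)}$, without the logarithm needed here. Sharp polynomial bounds for bounded functions of Markov chains are given by Dedecker, Gouëzel and Merlevède (2018). The logarithm has the same origin as the gain in the $L^q$ form of the Gaussian logarithmic Sobolev inequality (Ledoux (1988)). Our proof uses the entropy method and applies to any innovation distribution.

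## 3. Variable Labeling: The Minimal Penalty

Condition (T2) makes the penalty dominate the typical size of the score. The next theorem shows that this need not suffice, even when observations more than one step apart are independent.

**Theorem 3.** *Let $\tau_n\ge0$ satisfy $\liminf_n(\tau_n+m^{1/2})/n^{1/4}=0$. There are a model and a subsequence with the following properties. The model has $p=2$, $d=1$, $B(t)=(1+t,0)^\top$, i.i.d. regressors, and a stationary one-dependent sequence $(x_i,e_i)$, and it belongs to $\mathcal M(4,\alpha)$ for every $\alpha\ge0$. Assume* (P1), (P2), *and* (T1), *let $\tau_{2,n}=\tau_n$, and let $\lambda_{2,n}$ be arbitrary. Then, with probability tending to one along the subsequence, no minimizer of* (2.2) *labels the second variable as irrelevant.*

In the example, a large error pulls the local fit of the first coefficient away from the truth. This leaves a large residual at the preceding leverage point, and the second variable can remove that residual with a very small coefficient. The example leads to one more condition.

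- (T3) $\liminf_n n^{-1/4}\min_{k\notin\mathcal D_v}\tau_{k,n}>0$.

**Theorem 4.** *For a model in $\mathcal M(q,\alpha)$, assume* (P1)–(P3), (T1)–(T3), *and* (2.4). *Then, with probability tending to one, every variable receives its correct label.*

If (T2) holds and (T3) fails, then $\tau_n=\min_{k\notin\mathcal D_v}\tau_{k,n}$ satisfies the hypothesis of Theorem 3. Hence, (T3) cannot be weakened when $q=4$. Note that the two strata behave differently, because no counterpart of (T3) is needed for $\lambda_{k,n}$.

**Corollary 1.** *Fix penalties satisfying* (P1)–(P3) *and bandwidths with $b_n\to0$ and $nb_n\to\infty$.*

(i) *The rate $O_p(r_n)$ holds for every model in $\mathcal M(4,0)$ and every tuning satisfying* (T1) *if and only if $\liminf_nb_n(n\log n)^{2/3}>0$.*

(ii) *Labeling is consistent for every model in $\mathcal M(4,0)$ and every tuning satisfying* (T1) *and* (T2) *if and only if $\liminf_nnb_n^2>0$.*

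## 4. Trimming: A Remedy

Both kinds of exceptional windows can be recognized from the regressors alone. For $0<\kappa\le1$, let $\mathcal T$ be the set of $t$ at which $S(t)$ has an eigenvalue outside $[\kappa,1/\kappa]$. The trimmed SPLL estimator minimizes (2.2) after the integrand of $\Upsilon_n(\Gamma)$ is replaced by $m|\Gamma(t)|^2$ on $\mathcal T$. Guarding a local fit against a small denominator is an old idea; see Fan (1993) and Seifert and Gasser (1996). Here we also guard against large eigenvalues, because of Theorem 3.

**Theorem 5.** *For each model in $\mathcal M(4,0)$, there is $\kappa_0>0$ such that the following holds for every fixed $\kappa\in(0,\kappa_0]$ and all bandwidths with $b_n\to0$ and $nb_n\to\infty$. Under* (P1), (P2), *and* (T1), *the trimmed estimator has error $O_p(r_n)$. If* (P3) *and* (T2) *also hold, then it labels every variable correctly with probability tending to one.*

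## 5. Conclusion

Under (A1)–(A4), the SPLL method has three regimes. When $b_n$ is at least of order $n^{-1/2}$, its published guarantees hold. From there down to the order $(n\log n)^{-2/3}$, the estimation rate survives, but guaranteed labeling requires a penalty of order at least $n^{1/4}$ on the time-varying stratum. For smaller bandwidths, the estimation rate can fail. Theorem 5 shows that these limits come from the criterion and can be removed by modifying it. We have not determined the minimal labeling penalty when $q>4$, nor studied a data-driven choice of the trimming level.

## Supplementary Material: Technical Proofs

We write $c$ and $C$ for positive constants that may change between occurrences. Let $D=\hat\Theta-\Theta$, $G_i=G(t_i,\mathcal F_i)$, $L_i=L(t_i,\mathcal F_i)$, and $\chi(u)=\min\{\max(u,0),1\}$. Fix $0<u'<u''<1$ such that $K\ge c$ on $[u',u'']$.

Let $\mathcal P_j=E(\cdot\mid\mathcal F_j)-E(\cdot\mid\mathcal F_{j-1})$. For square integrable $X_i=J_i(\mathcal F_i)$, orthogonality of martingale differences gives
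$$\Big\|\sum_i(X_i-EX_i)\Big\|\le\sum_{j\ge0}\Big(\sum_i\|\mathcal P_{i-j}X_i\|^2\Big)^{1/2}.\tag{S.1}$$
Here $\|\mathcal P_{i-j}X_i\|$ is at most $\|X_i\|$ and at most $\|J_i(\mathcal F_j)-J_i(\mathcal F_j^\star)\|$; see Wu (2005).

### S1. Proof of Proposition 1

**Lemma 1.** *Let $X$ be a function of independent random elements $\zeta,\xi_1,\xi_2,\dots$. Let $d_j=\|X-X^{(j)}\|_q$, where $q>2$ and the superscript indicates that $\xi_j$ is replaced by an independent copy. For $x>0$ and $0<\rho\le1/11$, put $\mathcal A=\{\mathrm{pr}(X>x/2\mid\zeta)\le\rho^2\}$. Then*
$$\mathrm{pr}(X\ge x,\ \mathcal A)\le\frac{C_qQ}{x^q},\qquad Q=\Big\{\frac{\sum_jd_j^2}{\log(1/\rho)}\Big\}^{q/2}+\rho^{2-q}\sum_jd_j^q .$$

*Proof.* By scaling, take $x=1$. Let $\pi(s)=\mathrm{pr}(X\ge s,\mathcal A)$. For $1/2\le s<s+h\le1$, set
$$Y=\mathrm I(\mathcal A)\chi\{(X-s)/h\},\qquad F=(Y+\rho)^2,\qquad \bar F=E(F\mid\zeta).$$
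Consider the averaged conditional entropy $\mathcal E=E\{F\log(F/\bar F)-F+\bar F\}$, whose integrand is nonnegative. On $\mathcal A$, we have $\bar F\le4\rho^2$. Where $Y=1$, the integrand is therefore at least $\log\{1/(4\rho^2)\}-1\ge\log(1/\rho)$. Thus
$$\mathcal E\ge\pi(s+h)\log(1/\rho).$$

The entropy of a positive function of independent variables is at most the sum of its expected entropies in the individual variables (Boucheron, Lugosi and Massart (2013, Theorem 4.10)). Because $F$ is bounded away from zero and infinity, this extends to countably many variables by martingale convergence and convexity. By Jensen's inequality, each individual entropy is at most the corresponding covariance of $F$ and $\log F$. Applying these facts conditionally on $\zeta$ gives
$$\mathcal E\le\frac12\sum_jE\{(F-F^{(j)})(\log F-\log F^{(j)})\}.$$
For $a\ge a'\ge\rho$, writing $a+a'=2a'+(a-a')$ shows that
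$$(a^2-a'^2)\log\frac a{a'}\le(a-a')^2\Big\{2+\log\Big(1+\frac{a-a'}\rho\Big)\Big\}\le C_q\{(a-a')^2+\rho^{2-q}(a-a')^q\}.$$
The difference $Y-Y^{(j)}$ has $L^q$ norm at most $d_j/h$, and it is nonzero with probability at most $2\pi(s)$. Hölder's inequality followed by Young's inequality yields
$$\pi(s+h)\le\frac{C_q\pi(s)^{1-2/q}\sum_jd_j^2}{h^2\log(1/\rho)}+\frac{C_q\rho^{2-q}\sum_jd_j^q}{h^q}\le2^{-q-1}\pi(s)+\frac{C_qQ}{h^q}.$$
With $s_k=1/2+2^{-k-1}$, this reads $\pi(s_k)\le2^{-q-1}\pi(s_{k+1})+C_q2^{kq}Q$. Iterating from $k=0$ gives $\pi(1)\le2C_qQ$. ∎

*Proof of Proposition 1.* It suffices to treat the upper tail and large $\ell$. Let $R=\lceil16A/\varepsilon\rceil$ and $k=\lfloor\ell/R\rfloor$. For $a=1,\dots,R$, let $U_a$ be the average of $X_i$ over $(a-1)k<i\le ak$, and let $\zeta_a$ collect the innovations with indices in $((a-2)k,ak]$. Define
$$\mathcal A_a=\{\mathrm{pr}(U_a>\varepsilon/4\mid\zeta_a)\le k^{-1/2}\}.$$
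By (S.1), $EU_a^2\le\Delta_0^2/k$, so Markov's inequality gives $\mathrm{pr}(\mathcal A_a^c)\le Ck^{-1/2}$.

If $\sum_{i\le\ell}X_i\ge\varepsilon\ell$, then boundedness forces $U_a\ge\varepsilon/2$ for at least $\varepsilon R/4$ indices $a$. Events $\mathcal A_a$ with indices of equal parity are independent. The probability that at least $\varepsilon R/4$ of the events $\mathcal A_a$ fail is therefore at most $2^R(Ck^{-1/2})^{2A}\le C\ell^{-A}$.

It remains to bound $\mathrm{pr}(U_a\ge\varepsilon/2,\mathcal A_a)$ for each $a$. For $j\le(a-2)k$, replacing $\epsilon_j$ changes $U_a$ in $L^q$ by
$$d_j\le k^{-1}\sum_{(a-1)k<i\le ak}\delta_{i-j}.$$
Hence, $d_j\le\Delta_k/k$ and $\sum_jd_j\le\Delta_k$. Lemma 1 with $\zeta=\zeta_a$ and $\rho=k^{-1/4}$ gives the bound
$$C\Delta_k^q\{(k\log k)^{-q/2}+k^{(q-2)/4+1-q}\}.$$
Because $q>2$, the second term is of smaller order than the first. ∎

### S2. The local design and the local score

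**Lemma 2.** *For a model in $\mathcal M(q,\alpha)$, there is $c>0$ such that the set of $t$ at which $S(t)\succeq cI$ fails has measure $O_p(1/m)$. Under* (2.4), *this set is empty with probability tending to one.*

*Proof.* Let a tilde denote projection onto the centered ball of radius $T$. This map is 1-Lipschitz, and $|v^\top\tilde x|\le|v^\top x|$ for all $v$. By (A4) and the fourth moment bound, we can fix $T$ so that $E\tilde G_i\tilde G_i^\top\succeq(3\kappa_*/4)I$ for all $i$.

Divide the indices into consecutive blocks of length $\ell=\lfloor\vartheta m\rfloor$, where $\vartheta>0$ is fixed below. Call a complete block deficient if its average of $\tilde G_i\tilde G_i^\top$ has an eigenvalue below $\kappa_*/2$. In that case, some entry of the average is at least $\kappa_*/(4p)$ from its mean.

The entries are bounded by $T^2$ and have dependence measures at most $2T\delta_{j,q}(G)$. By (S.1), a block is deficient with probability $O(1/m)$. Thus, the set of $t$ whose window contains a deficient block has measure $O_p(1/m)$. By Proposition 1, the probability that any block is deficient is at most
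$$Cb_n^{-1}\{o(m^{-\alpha q})(m\log m)^{-q/2}+m^{-A}\}.$$
Condition (2.4) implies $\log m\asymp\log n$, so this tends to zero for large $A$.

By (2.1), $\sum_i|x_i-G_i|^2=O_p(1/n)$. With probability tending to one, the average of $\tilde x_i\tilde x_i^\top$ is therefore at least $(\kappa_*/4)I$ on every block that is not deficient. On this event, consider a $t\le1/2$ whose window contains no deficient block. The case $t>1/2$ is symmetric.

For a unit vector $v=(v_0^\top,v_1^\top)^\top$, some $u^*\in\{u',u''\}$ satisfies $|v_0+u^*v_1|\ge2c_1$, where $c_1>0$ depends only on $u'$ and $u''$. If $2\vartheta\le u''-u'$, there is a complete block whose $u_i$ all lie in $[u',u'']$ and within $2\vartheta$ of $u^*$. On that block,
$$\Big[\frac1\ell\sum_i\{(v_0+u_iv_1)^\top\tilde x_i\}^2\Big]^{1/2}\ge c_1\kappa_*^{1/2}-2\vartheta T .$$
For small $\vartheta$, the right side is a positive constant. Because $K\ge c$ on this block and $K\ge0$ elsewhere, $v^\top S(t)v\ge c$. ∎

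**Lemma 3.** *For a model in $\mathcal M(4,0)$, the following hold.*

(i) *$\int_0^1|S(t)|^2dt=O_p(1)$, and the set $\{t:|S(t)|>C\}$ has measure $O_p(1/m)$ for some $C$.*

(ii) *$|W|_{[0,1]}=O_p(r_n)$.*

(iii) *For every $\varepsilon>0$, there is $C_\varepsilon$ such that*
$$\limsup_n\mathrm{pr}\Big\{\sup_t|S(t)|>C_\varepsilon+\varepsilon n^{1/2}/m\Big\}\le\varepsilon .$$

*Proof.* (i) Uniformly in $t$,
$$|S(t)|\le\frac Cm\sum_{|u_i|\le1}|x_i|^2\le\frac Cm\sum_{|u_i|\le1}|G_i|^2+o_p(1).$$
Because $\delta_{j,2}(|G|^2)\le C\delta_{j,4}(G)$, the last average has a bounded mean and variance $O(1/m)$. Both claims follow by integrating over $t$.

(ii) Split $W$ into three parts. The Taylor remainder of $B$ contributes at most $Cb_n^2m^{-1}\sum_{|u_i|\le1}|x_i|^2$, which has norm $O_p(b_n^2)$ by the proof of (i). The terms $L_i-EL_i$ contribute $O_p(m^{-1/2})$ by (S.1). Finally, (2.1) and $E(x_ie_i^\top)=0$ give $\sum_iE|x_ie_i^\top-L_i+EL_i|=O(1)$, so the remaining terms contribute $O_p(1/m)$.

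(iii) Let $Y(t,\mathcal F_i)=\max\{|G(t,\mathcal F_i)|^2-T,0\}$ and $h_T^2=\int_0^1\|Y(t,\mathcal F_0)\|^2dt$. By dominated convergence, $h_T\to0$ as $T\to\infty$. Choose $s_i\in[t_{i-1},t_i]$ such that $Y_i=Y(s_i,\mathcal F_i)$ satisfies $\sum_i\|Y_i\|^2\le nh_T^2$. By (2.1) and (A3), $\sum_i|x_i-G(s_i,\mathcal F_i)|^2=O_p(1/n)$.

Partition the indices into blocks $I_a$ of length $\lceil m\rceil$, the last possibly shorter. Each window meets at most three blocks, so
$$\sup_t|S(t)|\le C(T+1)+\frac Cm\max_a\Big|\sum_{i\in I_a}(Y_i-EY_i)\Big|+o_p(1).$$
Bound the maximum by the square root of the sum of squares. By (S.1) and Minkowski's inequality, its $L^2$ norm is at most
$$\sum_{j\ge0}\Big(\sum_{i=1}^n\|\mathcal P_{i-j}Y_i\|^2\Big)^{1/2}\le n^{1/2}\sum_{j\ge0}\min\{C\delta_{j,4}(G),h_T\}.$$
The last sum tends to zero as $T\to\infty$. Markov's inequality completes the proof. ∎

### S3. Proofs of Theorems 2, 4, and 5

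*Proof of Theorem 2.* Compare (2.2) at $\hat\Theta$ and at $\Theta$. The penalty cannot decrease on a stratum where $\Theta$ vanishes, and it decreases by at most $C_0a_n|D|_{[0,1]}$ on any other stratum. By (T1) and $mr_n^2\ge1$, we have $a_n/m=O(r_n)$. Hence, (2.3) and Lemma 3(ii) give
$$\langle D,SD\rangle\le(2|W|_{[0,1]}+Ca_n/m)|D|_{[0,1]}=O_p(r_n)|D|_{[0,1]}.\tag{S.2}$$
This inequality does not use (2.4). Under (2.4), Lemma 2 now yields $|D|_{[0,1]}=O_p(r_n)$ and $\langle D,SD\rangle=O_p(r_n^2)$. ∎

*Proof of Theorem 4.* By Theorem 2, with probability tending to one, $|D|_{[0,1]}\le c_0$ and $\hat\Theta$ is nonzero on every stratum on which $\Theta$ is nonzero. We work on this event.

Let $k\notin\mathcal D_v$, and suppose that $V=\Pi_k^v\hat\Theta=\Pi_k^vD$ is nonzero. Moving from $\hat\Theta$ in the direction $-V$ changes only one penalty term. Optimality and (P3) give
$$c_0\tau_{k,n}\le2m\frac{|\langle V,SD-W\rangle|}{|V|_{[0,1]}}\le O_p(mr_n)\Big\{1+\sup_t|S(t)|^{1/2}\Big\},\tag{S.3}$$
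where we used $|\langle V,SD\rangle|\le\langle V,SV\rangle^{1/2}\langle D,SD\rangle^{1/2}$.

If $m\le n^{1/2}$, then $r_n\le2m^{-1/2}$. It follows that, in all cases,
$$mr_n(n^{1/2}/m)^{1/2}\le mr_n+2n^{1/4}.$$
By Lemma 3(iii), (T2), and (T3), the right side of (S.3) is $o_p(\tau_{k,n})$. Thus, $\Pi_k^v\hat\Theta=0$ with probability tending to one.

Now let $k\in\mathcal D_0$, and suppose that $V=\Pi_k^c\hat\Theta$ is nonzero. Because $V$ is constant in time, $\langle V,SV\rangle\le|V|_{[0,1]}^2\int_0^1|S(t)|dt$. The same argument, with Lemma 3(i), gives $c_0\lambda_{k,n}\le O_p(mr_n)$. By (T2), this has probability tending to zero. ∎

*Proof of Theorem 5.* For small $\kappa$, Lemmas 2 and 3(i) show that $\mathcal T$ has measure $O_p(1/m)$. The trimmed criterion satisfies (2.3) with $S(t)$ replaced by $I$ and $W(t)$ by $-\Theta(t)$ on $\mathcal T$. The new score has norm $O_p(r_n)$, and the new design has all its eigenvalues in $[\kappa,1/\kappa]$. Therefore, (S.2) gives the rate, and the right side of (S.3) is $O_p(mr_n)$. The rest of the proof of Theorem 4 is unchanged. ∎

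### S4. Proof of Theorem 1

Both counterexamples use the following first-order condition. Suppose that $d=1$, that the first coefficient is $1+t$, and that $\hat\Theta$ is a local minimizer with $|D|_{[0,1]}\le1/8$. The two strata of the first variable have true norms $3/2$ and at least $12^{-1/2}$, so both estimated norms exceed $1/8$. Their penalties are then differentiable at $\hat\Theta$, with gradients $f'\,\Pi_1^c\hat\Theta/|\Pi_1^c\hat\Theta|_{[0,1]}$ and $g'\,\Pi_1^v\hat\Theta/|\Pi_1^v\hat\Theta|_{[0,1]}$. By (2.3) and (P2), for almost every $t$,
$$|\{S(t)D(t)-W(t)\}_{(1)}|\le C\mu\{1+|D_{(1)}(t)|\},\qquad\mu=\frac{\lambda_{1,n}+\tau_{1,n}}m,\tag{S.4}$$
where the subscript $(1)$ selects the two rows of the first variable.

We need a rare event that lasts for a whole window but depends little on any one innovation. For i.i.d. standard normal $\xi_i$ and a large even $N$, let
$$Z_i=N^{-1/2}\sum_{j=0}^{N-1}\xi_{i-j},\qquad V_i=\max_{0\le j\le N}Z_{i-j},\qquad w=(\log N)^{-1/2}.$$
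Given $P\in[N^{-A},1/2]$, choose $v$ with $\mathrm{pr}(V_0\ge v)=P$, and put
$$\psi_i=\chi\{(V_i-v)/w+2\},\qquad\phi_i=\chi\{(V_i-v)/w+1\}.$$
Thus, $\phi_i>0$ implies $\psi_i=1$, and $V_i\ge v$ implies $\phi_i=1$. The dependence measures of both sequences vanish at lags $2N$ and beyond.

**Lemma 4.** *For $s\ge2$, there is $C$, depending only on $A$ and $s$, such that $\mathrm{pr}(\psi_0>0)\le CP$ and*
$$\Delta_{0,s}(\psi)+\Delta_{0,s}(\phi)\le C(N\log N)^{1/2}P^{1/s}.$$

*Proof.* Adding $h=3wN^{-1/2}$ to each of the $2N$ variables in $V_0$ raises $V_0$ by $3w$. The likelihood ratio of the shifted law is at most $e^{hT}$ where the sum of these variables is at most $T$. Take $T=2Nh+2(AN\log N)^{1/2}$. Under the shifted law, the sum exceeds $T$ with probability at most $N^{-A}$. Also, $hT=18w^2+6A^{1/2}$. Hence,
$$\mathrm{pr}(V_0\ge v-3w)\le e^{hT}P+N^{-A}\le CP,$$
which proves the first claim.

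Let $V_j^\star$ and $V_j^\circ$ be the values of $V_j$ when $\xi_0$ is replaced by independent copies $\xi^\star$ and $\xi^\circ$. Both $|\psi_j-\psi_j^\star|$ and $|\phi_j-\phi_j^\star|$ are at most
$$(N^{-1}\log N)^{1/2}|\xi_0-\xi^\star|\{\mathrm I(V_j>v-2w)+\mathrm I(V_j^\star>v-2w)\}.$$
If $V_j>v-2w$, then either $V_j^\circ>v-3w$ or $|\xi_0-\xi^\circ|>wN^{1/2}$. The former event is independent of $(\xi_0,\xi^\star)$. Applying the Cauchy–Schwarz inequality to the latter gives
$$E\{|\xi_0-\xi^\star|^s\,\mathrm I(V_j>v-2w)\}\le CP+Ce^{-w^2N/8}\le CP.$$
By symmetry, each dependence measure is at most $C(N^{-1}\log N)^{1/2}P^{1/s}$. Summing over $0\le j<2N$ completes the proof. ∎

*Proof of Theorem 1.* As is customary for counterexamples with stationary processes, we superpose independent components on widely separated scales.

*Step 1: the model.* For sample sizes $n_1<n_2<\cdots$, write $m_l=n_lb_{n_l}$, $N_l=6\lceil m_l\rceil$, and $\gamma_l=2^{-l}$, and set
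$$P_l=\frac{\gamma_l^q}{(N_l^{1+2\alpha}\log N_l)^{q/2}},\qquad\eta_l=N_l^{-1/2},\qquad A_l=\frac{\gamma_l}{(P_l\log N_l)^{1/2}}.$$
Start from a large $n_0$. Because (2.4) fails and $m\to\infty$, we can choose $n_l$ inductively so that $N_l$ increases and
$$\frac{n_lP_l}{N_l}\ge l,\qquad\log m_l\ge\gamma_l^{-4},\qquad P_l\le\frac{\gamma_l}{n_{l-1}},\qquad A_l\ge2\sum_{j<l}A_j.\tag{S.5}$$
The second inequality gives $P_l\ge N_l^{-q(\alpha+1)}$, so Lemma 4 applies with constants that do not depend on $l$.

Let each innovation consist of independent standard normal variables $\xi_{l,i}$ and $\xi'_{l,i}$, for $l\ge1$. Form $Z_{l,i}$, $V_{l,i}$, $\psi_{l,i}$, and $\phi_{l,i}$ from $(\xi_{l,i})_i$ with $N=N_l$ and $P=P_l$. Form $Z'_{l,i}$ from $(\xi'_{l,i})_i$ in the same way as $Z_{l,i}$. Define
$$G_{l,i}=1-(1-\eta_l)\psi_{l,i},\qquad H_{l,i}=A_l\phi_{l,i}\max\{-1,\min(Z'_{l,i},1)\},$$
$$x_i=\inf_lG_{l,i},\qquad e_i=\sum_lH_{l,i}.$$

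*Step 2: the assumptions.* We have $\sum_l\mathrm{pr}(\psi_{l,i}>0)\le C/n_0\le1/2$. Therefore, only finitely many $\psi_{l,i}$ are positive at each time, $0<x_i\le1$, and $\mathrm{pr}(x_i=1)\ge1/2$. This gives (A4). Conditions (2.1), (A1), and (A3) are immediate.

By Lemma 4, $\Delta_{0,q}(G_l)\le C\gamma_lN_l^{-\alpha}$. Hence, $\Delta_{0,q}(G)<\infty$ and
$$k^\alpha\Delta_{k,q}(G)\le C\sum_{l:\,2N_l>k}\gamma_l(k/N_l)^\alpha\to0 .$$
We also have $\|H_{l,0}\|\le CA_lP_l^{1/2}\le C\gamma_l$, so $e_i$ is square integrable. By the symmetry of the variables $\xi'$, it has mean zero given all the regressors.

Because $\Delta_{0,2}(Z'_l)=(2N_l)^{1/2}$ and $Z'_l$ is independent of $\phi_l$, Lemma 4 gives
$$\Delta_{0,2}(H_l)\le CA_l(P_lN_l\log N_l)^{1/2}=C\gamma_l/\eta_l .$$
Where $H_{l,i}\ne0$, we have $G_{l,i}=\eta_l$. Thus,
$$x_iH_{l,i}=\min\Big(\eta_l,\inf_{j\ne l}G_{j,i}\Big)H_{l,i},$$
and the two factors on the right are independent processes. It follows that
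$$\Delta_{0,2}(L)\le\sum_l\Big\{\eta_l\Delta_{0,2}(H_l)+\|H_{l,0}\|\sum_j\Delta_{0,2}(G_j)\Big\}<\infty .$$
The model therefore belongs to $\mathcal M(q,\alpha)$.

*Step 3: degenerate windows.* Take $n=n_l$ and omit the index $l$. Among $i_0=2N,4N,\dots$ with $i_0+N/2\le n$, call $i_0$ a success if
$$\max_{0\le j\le N/2}Z_{i_0-j}\ge v\qquad\text{and}\qquad\min_{0\le j\le N/2}Z'_{i_0+j}\ge1 .$$
The first event has probability at least $P/2$, by stationarity and a union bound.

The second event is independent of the first and has probability at least $c$. Indeed, the sums $N^{1/2}Z'_{i_0+j}$ share $N/2$ terms, whose total exceeds $3N^{1/2}$ with a fixed positive probability. The remaining terms form two independent random walks of length $N/2$. By Kolmogorov's inequality, each stays within $\pm N^{1/2}$ with probability at least $1/2$.

Different $i_0$ involve disjoint sets of innovations. By (S.5), with probability tending to one, there are at least $cnP/N$ successes, and $\psi_{j,i}=0$ for all $j>l$ and $1\le i\le n$. On this event, every success gives
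$$x_i=\eta,\qquad e_i\ge A/2,\qquad i_0\le i\le i_0+N/2 .$$
Let $\mathcal J$ be the union over the successes of the intervals $\{t:i_0+m\le nt\le i_0+2m\}$. Its measure is at least $cP$. Because $N/2\ge3m$ and $B$ is linear, for large $l$,
$$|S(t)|\le C\eta^2,\qquad|W(t)|\ge\eta A/4,\qquad t\in\mathcal J .$$

*Step 4: part* (i). Suppose that $|D|_{[0,1]}\le1/8$. We have $\mu\le1$ and $\eta A\ge(N\log N)^{1/2}\to\infty$. Therefore, (S.4) gives $|D(t)|\ge c\eta A/(\eta^2+\mu)$ almost everywhere on $\mathcal J$. Consequently,
$$|D|_{[0,1]}\ge\frac{c\eta AP^{1/2}}{\eta^2+\mu}\ge\frac{c\gamma\, m^{1/2}}{(1+\lambda_{1,n}+\tau_{1,n})(\log m)^{1/2}}.$$
By (S.5), $\gamma(\log m)^{1/2}\to\infty$, which proves part (i).

*Step 5: part* (ii). Construct the regressors in the same way with $\eta_l=1/n_l$, and take independent standard normal errors. The statements about $x_i$ in Steps 2 and 3 are unchanged. Moreover, $\delta_{j,2}(L)=\delta_{j,2}(G)$ for $j\ge1$, so the model belongs to $\mathcal M(q,\alpha)$.

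If $|D|_{[0,1]}\le1/8$, then the penalties are constant near $\hat\Theta$. By convexity, $\hat\Theta$ is then the unique minimizer of $\Upsilon_n$. It suffices to show that the error of this unpenalized estimator diverges.

Condition on the regressors, and let $\mathcal J_1$ be the first interval of $\mathcal J$. On $\mathcal J_1$, the error in estimating $B(t)$ is $\eta^{-1}\sum_iw_i(t)e_i$, where the local linear weights $w_i(t)$ sum to one. Its integral over $\mathcal J_1$ involves at most $4m$ errors, with coefficients that sum to $b_n/\eta$. This integral is centered normal with variance at least $b_n^2/(4m\eta^2)$. By the Cauchy–Schwarz inequality, the norm of the error is at least $n^{1/2}/2$ times the absolute value of a standard normal variable. It therefore diverges in probability. ∎

### S5. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3. Step 1: the model.* Put $R_0=X_0=Y_0=1$ and $n_0=2$. For $l\ge1$, let $m_l=n_lb_{n_l}$ and
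$$R_l=m_l^{1/2},\qquad X_l=2^{-l}n_l^{1/4},\qquad Y_l=2^{-l}n_l^{1/2},\qquad M_l=\max_{0\le j<l}Y_j .$$
By the hypothesis, we can choose $n_l$ inductively so that
$$\tau_{n_l}+m_l^{1/2}\le8^{-l}M_l^{-5}n_l^{1/4},\qquad m_l\ge lM_l^6,\qquad\frac l{n_l}\le\frac{2^{-l}}{n_{l-1}}.\tag{S.6}$$
In particular, $1\le R_l\le X_l\le Y_l$.

Each innovation has three independent components. These are two Rademacher signs $\sigma_i$ and $\sigma_i'$, and a mark $\omega_i\in\{0,1,\dots\}$ with $\mathrm{pr}(\omega_i=l)=l/n_l$ for $l\ge1$. Define
$$x_i=(R_{\omega_i},\ \sigma_iX_{\omega_i})^\top,\qquad e_i=\sigma_i'Y_{\omega_{i-1}}.$$
The series $\sum_ll2^{-4l}$ and $\sum_ll2^{-2l}$ converge, so $x_i\in L^4$ and $e_i\in L^2$. The variables $x_i$ and $e_i$ are independent, $Ee_i=0$, and $Ex_ix_i^\top\succeq I$. All dependence measures vanish beyond lag one. Thus, the model belongs to $\mathcal M(4,\alpha)$ for every $\alpha$.

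*Step 2: two isolated leverage points.* Take $n=n_l$ and omit the index $l$. Constants below do not depend on $l$. With probability tending to one, the following hold among the indices $0,\dots,n$.

- No mark exceeds $l$. This follows from the last inequality in (S.6).
- No two marks equal to $l$ are within distance $4m$. The expected number of such pairs is $O(l^2m/n)=o(1)$.
- There are $i_+,i_-\in[2m,n-2m]$ with $\omega_{i_\pm}=l$, $\sigma_{i_\pm}=1$, and $\sigma'_{i_\pm+1}=\pm1$. Each of the two counts is binomial, with a mean asymptotic to $l/4$.

Let $\mathcal J_\pm=\{t:u'\le u_{i_\pm}\le(u'+u'')/2\}$. These are disjoint subintervals of $[0,1]$ with a common length of order $b_n$. Fix $t\in\mathcal J_\pm$ and write $i=i_\pm$. Then $x_i=(m^{1/2},X)^\top$ and $e_{i+1}=\pm Y$. All other regressor entries and errors in the window are at most $M$ in absolute value. Also, $K(u_i)\ge c$ and $K(u_{i+1})\ge c$. Put $y=Y/m$. By (S.6),
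$$y\ge32^lM^{10},\qquad Xm^{-1/2}\ge4^lM^5,\qquad m^{1/2}\ge l^{1/2}M^3.\tag{S.7}$$

*Step 3: the fit of the first variable.* Suppose that a minimizer labels the second variable as irrelevant, so that only $D_{(1)}$ can be nonzero. Let $S_{11}(t)$ be the $2\times2$ submatrix of $S(t)$ for the first variable. Because $x_{j,1}\ge1$ for all $j$, we have $S_{11}(t)\succeq cI$ on $[0,1]$. By (S.2), we may assume that $|D|_{[0,1]}\le1/8$. Then (S.4) holds, with $\mu\le Cm^{-1/2}$ by (T1).

On $\mathcal J_\pm$, put $v=(1,u_i)^\top$ and $k=K(u_{i+1})x_{i+1,1}\in[c,CM]$. We have
$$cI\preceq S_{11}(t)\preceq CM^2I,\qquad W_{(1)}(t)=\pm kyv+O(M^2+My/m).$$
From (S.4), we first obtain $|D_{(1)}(t)|\le CMy$, and then
$$S_{11}(t)D_{(1)}(t)=\pm kyv+O(M^2+Mym^{-1/2}).$$
By (S.7), the remainder is $o(y/M^2)$. Because $v^\top S_{11}(t)^{-1}v\ge c/M^2$, it follows that
$$\pm v^\top D_{(1)}(t)\ge cy/M^2\quad\text{almost everywhere on }\mathcal J_\pm.\tag{S.8}$$

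*Step 4: the score of the second variable.* The second row of $SD-W$ is
$$h(t)=\frac1m\sum_jK(u_j)x_{j,2}\{x_{j,1}(1,u_j)D_{(1)}(t)-e_j\}.$$
By (S.7) and (S.8), the term $j=i$ has sign $\pm$ and size at least $cXm^{-1/2}y/M^2$. The other terms total $O(M^3y)$, which is negligible in comparison by (S.7). Hence, $\pm h(t)\ge cXm^{-1/2}y/M^2$ almost everywhere on $\mathcal J_\pm$.

Subtract $\varepsilon\{\mathrm I(t\in\mathcal J_+)-\mathrm I(t\in\mathcal J_-)\}$ from the second row of $\hat\Theta$. This function has mean zero, so the penalty involving $\lambda_{2,n}$ does not change. The penalty involving $\tau_n$ increases by at most $C\varepsilon\tau_nb_n^{1/2}$. By (2.3), $\Upsilon_n$ decreases by at least $c\varepsilon mb_nXm^{-1/2}y/M^2-O(\varepsilon^2)$. Letting $\varepsilon\downarrow0$, optimality requires
$$\tau_n\ge\frac{cXY}{n^{1/2}M^2}=\frac{c\,4^{-l}n^{1/4}}{M^2}.$$
This contradicts (S.6) for large $l$. ∎

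*Proof of Corollary 1.* Part (i) follows from Theorems 1 and 2 with $q=4$ and $\alpha=0$.

For part (ii), suppose first that $\liminf_nnb_n^2>0$. Then (2.4) holds and $mr_n\ge m^{1/2}\ge cn^{1/4}$. Thus, (T2) implies (T3), and Theorem 4 applies.

Otherwise, take a subsequence on which $nb_n^2\to0$. Along it, $m^{1/2}=o(n^{1/4})$ and eventually $mr_n\le2m^{1/2}$. Set $\tau_{2,n}=m^{1/4}n^{1/8}$ on this subsequence and $\tau_{2,n}=n$ elsewhere, and let $\lambda_{2,n}=n$ and $\lambda_{1,n}=\tau_{1,n}=1$. These choices satisfy (T1) and (T2), and labeling fails by Theorem 3. ∎
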